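# Optimal Conditioning of Planar Quasi-Newton Updates for Quadratic Saddlepoint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oren's planar quasi-Newton family finds the saddlepoint of an indefinite quadratic without using the normal equations, which square the condition number $\kappa$ of the Hessian. We ask how well conditioned its own matrices can be kept. We treat quadratic objectives in exact arithmetic, a suitably scaled identity as initial matrix, and the members of the family that satisfy the secant equations. Let a negative and a positive interval enclose the spectrum of the Hessian. The Hessian approximations can be kept within the same enclosure, for every starting point and every small switching threshold, if and only if the intervals spanned by the negative and by the positive eigenvalues occupy at most half of it in an elliptic measure. The same criterion governs symmetric secant matrices for arbitrary sets of steps. The best worst-case condition number $\chi$ follows exactly: its Kantorovich ratio is the square of that of $\kappa$, so that $\chi\sim\kappa^2/4$. This bound is independent of the dimension. It is attained in four variables, after one planar iteration that no threshold avoids.

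**Key Words.** Quasi-Newton methods, saddlepoint problems, indefinite quadratic forms, optimal conditioning, matrix completion, elliptic integrals.

## 1. Introduction

Oren (Ref. 1) extended Huang's symmetric family of quasi-Newton methods (Ref. 2) to indefinite problems, building on the conjugate-gradient methods of Luenberger (Ref. 3) and Fletcher (Ref. 4). When a search direction has nearly zero curvature, his algorithm searches over a plane and makes a rank-three update. The model problem is

$$f(x)=\tfrac12(x-x^*)^TF(x-x^*),\tag{1}$$

where $F$ is a symmetric, nonsingular, indefinite $n\times n$ matrix. We write $\delta$ and $L$ for the least and greatest moduli of its eigenvalues, and $\kappa=L/\delta$. Norms are Euclidean, and $g_k$ is the gradient at $x_k$.

We consider the members of the family that satisfy the secant equations. In the notation of Ref. 1, these have $\omega_k=1$ in ordinary iterations and $\Psi=Q^TP$ in planar ones. One free parameter remains in each update, and the two kinds of iteration can be written together.

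**Algorithm 1.1.** Choose $x_0$ and a threshold $\epsilon\ge0$, and set $H_0=I$, $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise, choose $\alpha>0$, and set $p=-\alpha H_kg_k$, $q=Fp$, and

$$\sigma=\frac{|q^TH_kq|}{\|q\|\,\|H_kq\|}\min\{|\alpha p^Tg_k|,\ |q^TH_kq|\}.$$

*Step 2.* If $|p^Tq|>\epsilon\sigma$, set $S=\langle p\rangle$ and $l=k+1$ (ordinary iteration). Otherwise, set $S=\langle p,H_kq\rangle$ and $l=k+2$ (planar iteration).

*Step 3.* Let $x_l$ be the stationary point of $f$ on $x_k+S$.

*Step 4.* Let the columns of $P$ be a basis of $S$. Set $Z=P(P^TFP)^{-1}P^TF$, $v=(Z-I)H_k(g_l-g_k)$, and

$$H_l=(I-Z)H_k(I-Z)^T+P(P^TFP)^{-1}P^T+\varphi vv^T,\tag{2}$$

where $\varphi$ is any number for which $H_l$ is nonsingular.

*Step 5.* Replace $k$ by $l$, and return to Step 1.

All products with $F$ are obtained from gradient differences. A general positive-definite $H_0$ corresponds to replacing $F$ by $H_0^{1/2}FH_0^{1/2}$.

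One motive for this algorithm is that minimizing $\|\nabla f\|^2$ would square $\kappa$. However, the analysis in Ref. 1 assumes that $\epsilon\|FH_k\|<1$ for all $k$, and it gives no bound on $H_k$. Its last section suggests using $\varphi$ to keep $H_k$ away from singularity. This raises the question of how well that can be done, and whether the squaring is in fact avoided.

Let $E_-=[t_1,t_2]$ and $E_+=[t_3,t_4]$ be the convex hulls of the negative and of the positive eigenvalues of $F$, and put $E=E_-\cup E_+$. An *enclosure* is a set

$$J=J_-\cup J_+=[u_1,u_2]\cup[u_3,u_4]\supseteq E,\qquad u_1<u_2<0<u_3<u_4.$$

Its *elliptic measure* is

$$\mu_J(A)=\int_A\rho\,dt\Big/\int_J\rho\,dt,\qquad \rho(t)=\prod_{i=1}^4|t-u_i|^{-1/2}.\tag{3}$$

We show that, if $1\in J$, the spectra of the matrices $H_k^{-1}$ can be kept in $J$ for all starting points and all small $\epsilon\ge0$ exactly when

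$$\mu_J(E)\le\tfrac12.\tag{4}$$

The underlying result, Theorem 5.1, holds for an arbitrary subspace of steps, so it also covers block and multisecant updates on quadratics. It implies that the best worst-case condition number is the root $\chi=\chi(\kappa)\ge1$ of

$$\frac{(\chi+1)^2}{4\chi}=\left[\frac{(\kappa+1)^2}{4\kappa}\right]^2.\tag{5}$$

This root satisfies $\kappa^2/4\le\chi\le\kappa^2$ and $\chi=\kappa^2/4+\kappa+O(1)$.

For positive-definite problems, the behavior of the update matrices is well understood through Fletcher's monotonicity theorem (Ref. 5) and the optimally conditioned updates of Davidon (Ref. 6) and Oren and Spedicato (Ref. 7). In the indefinite case, the spectrum must avoid two gaps, one at zero and one at infinity. Either gap alone can be preserved in full, by Krein's extension theory (Ref. 8); see also Davis, Kahan, and Weinberger (Ref. 9). Elsner, He, and Mehrmann (Ref. 10) minimized the norm of a completion and the norm of its inverse separately, and they obtained a partial result for the condition number.

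Derkach and Malamud (Ref. 11) studied extensions of operators with several gaps. Bousselmi et al. (Ref. 12) gave Gram-matrix conditions for secant data to come from a matrix with spectrum in a union of intervals. Our problem differs in that the matrix must act on the span of the data, and we ask by how much the gaps must then shrink. A squared condition number also appears in the bounds of Greenbaum, Druskin, and Knizhnerman (Ref. 13) for the better of two consecutive Lanczos matrices, but those matrices contain no free entry. We know of no earlier form of (4) or (5).

## 2. Matrices Generated by the Planar Family

**Definition 2.1.** Let $K$ be a subspace and $V=K+FK$. A *secant matrix* for $K$ is a real symmetric operator $B$ on $V$ such that $Bp=Fp$ for all $p\in K$.

The restriction to $V$ is natural. The reflection in $V$ fixes all the secant data, so any update rule that uses only these data and commutes with orthogonal changes of variables must leave $V$ invariant. We shall often use the identity

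$$p^T\psi(B)p=p^T\psi(F)p,\qquad p\in K,\quad\deg\psi\le2.\tag{6}$$

Put $K_k=\langle g_0,Fg_0,\ldots,F^{k-1}g_0\rangle$. The next proposition rearranges the quadratic theory of Ref. 1; for the definite case, compare Ref. 14.

**Proposition 2.1.** Suppose that $\epsilon<\min\{1,1/\|FH_k\|\}$ at the start of each iteration. Then Algorithm 1.1 is well defined and stops at $x^*$ with $k\le n$. At each index $k\ge1$ that it reaches, as the last parameter $\varphi$ varies, $H_k$ ranges over exactly the matrices $B^{-1}\oplus I$. Here $B$ is any nonsingular secant matrix for $K_k$, and $I$ acts on $K_{k+1}^\perp$.

**Proof.** We show by induction that $\dim K_k=k$, that $F$ is nondegenerate on $K_k$, that $g_k\in K_{k+1}\cap K_k^\perp$, and that

$$H_kFy=y\quad(y\in K_k),\qquad H_ky=y\quad(y\perp K_{k+1}).\tag{7}$$

Let $g_k\ne0$. By (7), the vectors $p\in K_{k+1}$ and $H_kq\in K_{k+2}$ are conjugate to $K_k$. Since $p\ne0$, we have $K_{k+1}=K_k\oplus\langle p\rangle$, and hence $p^Tg_k\ne0$.

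In a planar iteration, also $q^TH_kq\ne0$. Otherwise $\sigma=0$ and $p^Tq=0$, so that $q\perp K_{k+1}$ and $q^TH_kq=\|q\|^2>0$. The assumption on $\epsilon$ now gives

$$|p^Tq|\,|q^TH_kFH_kq|\le\epsilon\sigma\|q\|\,\|H_kq\|\,\|FH_k\|<(q^TH_kq)^2,$$

as in Proposition 3.3 of Ref. 1. Thus, in both kinds of iteration, $S$ has dimension $l-k$ and $F$ is nondegenerate on it. It follows that $K_l=K_k\oplus S$ and $g_l\perp K_l$.

Since $H_kg_k\in S$ and $H_kg_l=g_l$, we have $v=(Z-I)g_l\in K_{l+1}$. This vector is conjugate to $S$, and also to $K_k$ because $FK_k\subseteq K_l$. Substitution in (2) proves (7) at the index $l$, and it gives

$$g_l^TH_lg_l=\|g_l\|^2(1+\varphi\|g_l\|^2).\tag{8}$$

If $g_l=0$, then $K_{l+1}=FK_l$, and (7) determines $H_l$. If $g_l\ne0$, then $v^Tg_l=-\|g_l\|^2\neq0$, so $v$ is a normal to the hyperplane $FK_l$ in $K_{l+1}$. Two symmetric solutions of (7) then differ by a multiple of $vv^T$, and (2) gives all of them. A null vector of such a solution is parallel to $g_l$, so (8) shows that at most one value of $\varphi$ is excluded. □

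In particular, the matrices available at a given index do not depend on earlier values of $\varphi$.

## 3. Possible Loss of Conditioning

We first show that the squaring of $\kappa$ can be forced by a single planar iteration.

**Proposition 3.1.** Let $F=\operatorname{diag}(-L,-\delta,\delta,L)$ with $\delta<L$, and let $g_0=(\delta,L,L,\delta)^T$. Every secant matrix for $K_2$ has condition number at least $\chi(\kappa)$. For every $\epsilon\ge0$, the first iteration of Algorithm 1.1 is planar, and $\operatorname{cond}H_2\ge\chi(\kappa)$ for every $\varphi$.

**Proof.** The moments $m_j=g_0^TF^jg_0/\|g_0\|^2$ are

$$m_1=m_3=0,\qquad m_2=2\delta^2L^2/(\delta^2+L^2),\qquad m_4=\delta^2L^2.$$

A nonsingular secant matrix $B$ has order three, so it has two eigenvalues $\lambda,\lambda'$ of the same sign. Put $s=\lambda+\lambda'$ and $d=\lambda\lambda'>0$. The matrix $B^2-sB+dI$ vanishes on a plane, and this plane meets $K_2$ nontrivially. By (6), the matrix

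$$\begin{bmatrix}m_2+d&-sm_2\\-sm_2&m_4+dm_2\end{bmatrix}$$

is not positive definite. Its diagonal is positive, so the Cauchy–Schwarz inequality gives

$$s^2m_2^2\ge(m_2+d)(dm_2+m_4)\ge d\,(m_2+\sqrt{m_4})^2.$$

Therefore,

$$\sqrt{\lambda/\lambda'}+\sqrt{\lambda'/\lambda}\ge1+\sqrt{m_4}/m_2=(\kappa+1)^2/(2\kappa).$$

By (5), the right side equals $\chi^{1/2}+\chi^{-1/2}$, which proves the first claim.

Since $m_1=0$, we have $p^Tq=0$. The first iteration is thus planar and independent of $\epsilon$, and Proposition 2.1 applies to it. □

## 4. The Half-Measure Condition

Put $\psi_-(t)=(t-u_1)(t-u_2)$ and $\psi_+(t)=(t-u_3)(t-u_4)$. Call two linear polynomials $\ell_-,\ell_+$ *admissible* if their slopes are positive and their roots lie in the interiors of $J_-$ and $J_+$, respectively. For such a pair, define

$$\Pi=\ell_-^2\psi_++\ell_+^2\psi_-.\tag{9}$$

The following lemma is an instance of Abel's addition theorem, and the differentiation in its proof is Abel's device.

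**Lemma 4.1.** We have $\mu_J(J_-)=\mu_J(J_+)=1/2$. The sets $\{\Pi\le0\}$ given by admissible pairs are exactly the sets of measure $1/2$ that consist of one nondegenerate closed interval in the interior of $J_-$ and one in the interior of $J_+$.

**Proof.** The quartic $\Pi$ is positive at each $u_i$ and negative at the roots of $\ell_\pm$. It therefore has simple zeros $s_1<s_2$ in $J_-$ and $s_3<s_4$ in $J_+$, and each pair surrounds the corresponding root. Define

$$\eta_i=(\ell_-\psi_+/\ell_+)(s_i)=-(\ell_+\psi_-/\ell_-)(s_i).\tag{10}$$

Inspection of signs gives $\eta_i=(-1)^{i+1}/\rho(s_i)$ and $\eta_i\Pi'(s_i)<0$. Lagrange interpolation gives

$$\sum_i\psi(s_i)/\Pi'(s_i)=0,\qquad\deg\psi\le2.\tag{11}$$

Vary the pair smoothly, and denote the derivative by a dot. From $\Pi(s_i)=0$, we obtain

$$\Pi'(s_i)\dot s_i=-2\eta_i(\dot\ell_-\ell_+-\dot\ell_+\ell_-)(s_i).$$

The derivative of $\int_{\{\Pi\le0\}}\rho\,dt$ is $-\sum_i\dot s_i/\eta_i$, which vanishes by (11). The admissible pairs form a connected set, so this integral is constant. Scaling $\ell_+$ down to zero shows that it equals $\int_{J_+}\rho\,dt$. Scaling $\ell_-$ down shows that it equals $\int_{J_-}\rho\,dt$.

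Conversely, let $[a_1,a_2]\cup[a_3,a_4]$ be a set of the stated kind. For $x\in(u_3,u_4)$, take $\ell_+=t-x$, and define $\ell_-$ by

$$\ell_-(a_i)=(-1)^i(x-a_i)\sqrt{-\psi_-(a_i)/\psi_+(a_i)},\qquad i=1,2.$$

This pair is admissible, with $s_1=a_1$ and $s_2=a_2$. The interval $[s_3,s_4]$ depends continuously on $x$, contains $x$, and has the same measure as $[a_3,a_4]$. Hence $s_3<a_3$ for $x$ near $u_3$, and $s_3>a_3$ for $x$ near $u_4$. For some $x$, the two intervals coincide. □

**Proposition 4.1.** If $\mu_J(E)>1/2$, there is a nonempty open set of vectors $g$ for which no secant matrix for $K=\langle g,Fg\rangle$ has its spectrum in $J$.

**Proof.** Both $E_-$ and $E_+$ are nondegenerate. Enlarge $J$ to

$$J'=[u_1-\tau,(1-\tau)u_2]\cup[(1-\tau)u_3,u_4+\tau].$$

As $\tau\to1$, the denominator in (3) diverges, while the integral over $E$ stays bounded. Hence $\mu_{J'}(E)=1/2$ for some $\tau\in(0,1)$.

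Form $\psi_\pm$ from $J'$. Lemma 4.1 gives an admissible pair with $s_i=t_i$. Let $e_i$ be a unit eigenvector of $F$ for $t_i$, and set

$$g=\sum_i[-\eta_i\Pi'(t_i)]^{-1/2}e_i.$$

By (10) and (11), every linear polynomial $\ell$ satisfies

$$g^T(\ell\ell_-\psi_+)(F)g=0,\qquad g^T(\ell\ell_+\psi_-)(F)g=0.$$

The vectors $\ell_-(F)g$ and $\ell_+(F)g$ form a basis of $K$. The first lies in the kernel of the form $\psi_+(F)$ on $K$, and the second in the kernel of the form $\psi_-(F)$.

Choose $\lambda>0$ so that $\psi_++\lambda\psi_-$ has its minimum at zero. This polynomial is then positive everywhere. Each of the two forms is therefore positive at the basis vector on which the other vanishes, and both are positive semidefinite on $K$.

Suppose that a secant matrix $B$ had its spectrum in $J$. Two of its three eigenvalues would lie in the interior of the same component of $J'$. One of $\psi_\pm(B)$ would then be negative definite on a plane. This plane meets $K$ nontrivially, contradicting (6).

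Finally, $K+FK$ has dimension three and varies continuously near $g$. By compactness, the conclusion persists in a neighborhood of $g$. □

## 5. Construction of Secant Matrices

We now prove the converse for arbitrary $K$. We first construct a complex matrix with the required bounds and then make it real.

Assume for the moment that the spectrum of $F$ lies in $\{\Pi\le0\}$ for an admissible pair, scaled so that $\Pi$ is monic. Let $c,r$ be the center and radius of $[u_2,u_3]$, and let $\tilde c,\tilde r$ be those of $[u_1,u_4]$. For complex $\zeta$, put

$$\Phi(\zeta)=|\zeta-c|^2-r^2,\qquad\tilde\Phi(\zeta)=\tilde r^2-|\zeta-\tilde c|^2.$$

A real number lies in $J$ exactly when both functions are nonnegative there.

Let $D_\pm$ be the length of $J_\pm$. Put $b_i=|\ell_-(u_i)|/\sqrt{D_-}$ for $i=1,2$, and $b_i=|\ell_+(u_i)|/\sqrt{D_+}$ for $i=3,4$. Since $\Pi$ is monic,

$$(b_1+b_2)^2/D_-+(b_3+b_4)^2/D_+=1.\tag{12}$$

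With $\beta=b_3+ib_2$ and $\tilde\beta=b_4+ib_1$, define

$$A(\zeta)=r|\beta|^2+\operatorname{Re}[\beta^2(\bar\zeta-c)],\qquad \tilde A(\zeta)=\tilde r|\tilde\beta|^2+\operatorname{Re}[\tilde\beta^2(\bar\zeta-\tilde c)].$$

For real $t$, we have

$$h(t):=\frac{A(t)}{\Phi(t)}=\frac{b_2^2}{u_2-t}+\frac{b_3^2}{t-u_3},\qquad \tilde h(t):=\frac{\tilde A(t)}{\tilde\Phi(t)}=\frac{b_1^2}{t-u_1}+\frac{b_4^2}{u_4-t}.$$

Partial fractions give $\Pi/(\psi_-\psi_+)=1-h-\tilde h$. Since $\psi_-\psi_+<0$ in the interior of $J$,

$$h(F)+\tilde h(F)\preceq I.\tag{13}$$

**Lemma 5.1.** For each real $s$ with $2\tilde r(1-s)>|\tilde\beta|^2$, there is a number $\zeta=\zeta(s)$ with $\operatorname{Im}\zeta>0$ such that

$$s\,\Phi(\zeta)\le A(\zeta),\qquad(1-s)\tilde\Phi(\zeta)\le\tilde A(\zeta).\tag{14}$$

**Proof.** If $s\le0$, take $\zeta=c+\tau\beta^2$ with $\tau$ large.

Otherwise $0<s<1$. Put $a=\beta^2/(2s)$ and $\tilde a=\tilde\beta^2/(2-2s)$, so that $|\tilde a|<\tilde r$. Completing squares turns (14) into

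$$|\zeta-c-a|\le r+|a|,\qquad|\zeta-\tilde c+\tilde a|\ge\tilde r-|\tilde a|.$$

Define

$$\omega=\omega_1+i\omega_2=\nu\,[(b_3+b_4)/D_++i(b_1+b_2)/D_-],$$

with $\nu>0$ chosen so that $|\omega|=1$. By (12),

$$\operatorname{Re}[\bar\omega(\beta+\tilde\beta)]=\nu,\qquad \tilde r-r-(c-\tilde c)\operatorname{Re}\omega^2=\omega_1^2D_++\omega_2^2D_-=\nu^2.$$

Take $\zeta=c+a+(r+|a|)\omega^2$. This point lies in the upper half-plane and satisfies the first inequality. For the second, the Cauchy–Schwarz inequality gives

$$\begin{aligned}|\zeta-\tilde c+\tilde a|+|\tilde a|&\ge\operatorname{Re}[\bar\omega^2(\zeta-\tilde c+\tilde a)]+|\tilde a|\\ &=r+(c-\tilde c)\operatorname{Re}\omega^2+\frac{(\operatorname{Re}\bar\omega\beta)^2}{s}+\frac{(\operatorname{Re}\bar\omega\tilde\beta)^2}{1-s}\\ &\ge r+(c-\tilde c)\operatorname{Re}\omega^2+\nu^2=\tilde r.\qquad\square\end{aligned}$$

**Lemma 5.2.** For every subspace $K$, there is an operator $T=T_1-iCC^T$ on the complexification of $V=K+FK$ with the following properties. The operator $T_1$ is real symmetric, $C:\mathbb R^m\to V$ is injective, $T_1p=Fp$ and $C^Tp=0$ for $p\in K$, and

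$$\|(T-c)y\|\ge r\|y\|,\qquad\|(T-\tilde c)y\|\le\tilde r\|y\|\qquad\text{for all }y.\tag{15}$$

**Proof.** Let $N=V^\perp$. If $N=\{0\}$, take $T=F$ and $m=0$. Otherwise, denote components and compressions by the subscripts $V$ and $N$, and write

$$F=\begin{bmatrix}F_V&W^T\\W&F_N\end{bmatrix},\qquad G=I-\tilde h(F)_N.$$

Then $WK=\{0\}$, and $h(F)_N\preceq G$ by (13).

Put $\gamma=2r/|\beta|^2$ and $\tilde\gamma=2\tilde r/|\tilde\beta|^2$. The nonreal points $z=c-r\beta^2/|\beta|^2$ and $\tilde z=\tilde c-\tilde r\tilde\beta^2/|\tilde\beta|^2$ satisfy

$$|\zeta-z|^2=\Phi(\zeta)+\gamma A(\zeta),\qquad|\zeta-\tilde z|^2=-\tilde\Phi(\zeta)+\tilde\gamma\tilde A(\zeta).\tag{16}$$

Consequently, the matrices

$$\Theta=|F-z|^2\Phi(F)^{-1}=I+\gamma h(F),\qquad \tilde\Theta=|F-\tilde z|^2\tilde\Phi(F)^{-1}=\tilde\gamma\tilde h(F)-I$$

are positive definite, and

$$0\prec\Theta_N\preceq I+\gamma G,\qquad0\prec\tilde\Theta_N=\tilde\gamma(I-G)-I.\tag{17}$$

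The second relation shows that Lemma 5.1 applies to every eigenvalue of $G$. Define $X=\zeta(G)$ by the spectral theorem. This matrix is normal and complex symmetric, and its imaginary part is positive definite. Set

$$T=F_V+W^T(X-F_N)^{-1}W.$$

The inverse exists, is complex symmetric, and has negative-definite imaginary part. Thus $T$ has the stated form and the stated action on $K$.

To prove (15), let $\xi=(X-F_N)^{-1}Wy$ and $\hat y=y+\xi$. Then $F\hat y=Ty+X\xi$, and hence

$$\hat y^*\Phi(F)\hat y=\|(T-c)y\|^2-r^2\|y\|^2+\xi^*\Phi(X)\xi.\tag{18}$$

Every vector $w$ satisfies the Schur-complement inequality $w^*\Theta^{-1}w\ge w_N^*\Theta_N^{-1}w_N$. Apply it to $w=(F-z)\hat y$, and use (17), to obtain

$$\hat y^*\Phi(F)\hat y\ge\xi^*(X-z)^*(I+\gamma G)^{-1}(X-z)\xi\ge\xi^*\Phi(X)\xi.$$

The last step follows from (14) and (16) on each eigenspace of $G$. Comparison with (18) gives the first inequality in (15).

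In the same way, $w=(F-\tilde z)\hat y$ gives

$$\hat y^*\tilde\Phi(F)\hat y\ge\xi^*(X-\tilde z)^*\tilde\Theta_N^{-1}(X-\tilde z)\xi\ge\xi^*\tilde\Phi(X)\xi.$$

The two outer terms differ by $\tilde r^2\|y\|^2-\|(T-\tilde c)y\|^2$, which proves the second inequality. □

The next proof uses the classical description of symmetric extensions by Lagrangian subspaces (see Ref. 11).

**Lemma 5.3.** Let $T=T_1-iCC^T$ be as in Lemma 5.2. There is a real symmetric operator $B$ on $V$ that has its spectrum in $J$ and agrees with $T_1$ on $\ker C^T$.

**Proof.** We may assume that $m\ge1$. For $w=(y,s)\in V\times\mathbb R^m$, define

$$Mw=T_1y+Cs,\qquad z(w)=s+iC^Ty.$$

The real-linear map $z$ is onto $\mathbb C^m$, and

$$(Mw)^Ty'-y^TMw'=\operatorname{Im}[z(w)^*z(w')].\tag{19}$$

Consider the quadratic forms

$$\Phi[w]=(Mw-u_2y)^T(Mw-u_3y),\qquad\tilde\Phi[w]=-(Mw-u_4y)^T(Mw-u_1y).$$

If $z(w')=iz(w)$, then $T(y+iy')=Mw+iMw'$. In that case, (15) gives

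$$\Phi[w]+\Phi[w']\ge0,\qquad\tilde\Phi[w]+\tilde\Phi[w']\ge0.\tag{20}$$

Let $\mathcal W=\{w:Mw=u_2y\}$ and $Y=\ker(T_1-u_2)\cap\ker C^T$. Then $\dim\mathcal W=m+\dim Y$, and the kernel of $z$ on $\mathcal W$ is $Y\times\{0\}$. Thus $z(\mathcal W)$ has real dimension $m$. By (19), the Hermitian inner product is real on it, so $z(\mathcal W)=U\mathbb R^m$ for a unitary matrix $U$.

Given $w$, write $z(w)=U(\xi+i\eta)$ with $\xi,\eta$ real. Split $w=w_0+w_1$, where $w_0\in\mathcal W$ and $z(w_0)=U\xi$. Then $z(w_1)\in iz(\mathcal W)$. Since $\Phi$ vanishes on $\mathcal W$, (20) gives $\Phi[w_1]\ge0$. By (19),

$$\Phi[w]=\Phi[w_1]-2r(Mw_1-u_2y_1)^Ty_0=\Phi[w_1]+2r\,\xi^T\eta.$$

The same argument applies to $\tilde\Phi$, with $u_4$, $\tilde r$, and another unitary matrix $\tilde U$ in place of $u_2$, $r$, and $U$. With $\hat z=U^*z(w)$, we obtain

$$\Phi[w]\ge r\operatorname{Im}(\hat z^T\hat z),\qquad\tilde\Phi[w]\ge\tilde r\operatorname{Im}(\hat z^T\Sigma\hat z),\tag{21}$$

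where $\Sigma=(\tilde U^*U)^T(\tilde U^*U)$ is symmetric and unitary.

The real and imaginary parts of $\Sigma$ commute. It therefore has real orthonormal eigenvectors $o_j$, with eigenvalues $e^{i\vartheta_j}$, $|\vartheta_j|\le\pi$. Let $\mathcal Y$ be the space of those $w$ for which

$$\hat z=\sum_j\tau_je^{i(\pi-\vartheta_j)/4}o_j,\qquad\tau_j\in\mathbb R.$$

On $\mathcal Y$, both imaginary parts in (21) equal $\sum_j\tau_j^2\cos(\vartheta_j/2)\ge0$, and (19) vanishes. Also, $\dim\mathcal Y=\dim V$.

If $(0,s)\in\mathcal Y$, then $0\le\tilde\Phi[(0,s)]=-\|Cs\|^2$, so $s=0$. Hence each $y\in V$ belongs to exactly one $w\in\mathcal Y$, and we may define $By=Mw$. This operator is symmetric by (19). By (21), $\Phi(B)$ and $\tilde\Phi(B)$ are positive semidefinite, so the spectrum of $B$ lies in $J$. If $C^Ty=0$, then $(y,0)\in\mathcal Y$ and $By=T_1y$. □

We now drop the temporary assumption on $F$.

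**Theorem 5.1.** Let $F$ be symmetric, nonsingular, and indefinite, and let $J$ be an enclosure. The following statements are equivalent.

(a) $\mu_J(E)\le1/2$.

(b) Every subspace $K$ has a secant matrix with spectrum in $J$.

(c) Every subspace $\langle g,Fg\rangle$ has a secant matrix with spectrum in $J$.

**Proof.** Statement (b) implies (c), and (c) implies (a) by Proposition 4.1. Assume (a).

If $E$ lies in the interior of $J$, enlarge it, if necessary, to two nondegenerate interior intervals of total measure $1/2$. Lemmas 4.1, 5.2, and 5.3 then give (b).

Otherwise, let $J^\tau$ be the closed $\tau$-neighborhood of $J$. We claim that $\mu_{J^\tau}(E)\le1/2$ for small $\tau>0$. This follows by continuity if $\mu_J(E)<1/2$.

If $\mu_J(E)=1/2$, some nondegenerate component of $E$ shares an endpoint with $J$. Indeed, if one component is a point, the other must be a whole component of $J$. Parametrize each component of $J^\tau$ as its midpoint plus its radius times $\cos\vartheta$. The density in $\vartheta$ is positive and smooth in $(\vartheta,\tau)$. In this variable, interior endpoints of $E$ move by $O(\tau)$, while a shared endpoint moves inward by an amount of exact order $\sqrt\tau$. The measure therefore decreases, which proves the claim.

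Apply the interior case to $J^\tau$, and take a limit point of the resulting secant matrices as $\tau\to0$. □

## 6. Optimal Condition Numbers

We apply Theorem 5.1 to enclosures of the form $J=\pm[\theta,\Lambda]$, assuming that $\kappa>1$.

**Corollary 6.1.** Define $\theta$ and $\Lambda$ by $\theta\Lambda=\delta L$ and $\Lambda/\theta=\chi(\kappa)$. Every subspace has a secant matrix with spectrum in $\pm[\theta,\Lambda]$. No smaller bound on the condition number holds for all $F$ of condition number $\kappa$.

**Proof.** Scale $F$ so that $\delta L=1$. By (5), $\theta+\Lambda=(L+1/L)^2/2$. For the admissible pair $\ell_-=t+1$, $\ell_+=t-1$, formula (9) gives

$$\Pi=2(t^2+1)^2-4(\theta+\Lambda)t^2.$$

Thus $\{\Pi\le0\}=\pm[\delta,L]$. This set contains $E$ and has measure $1/2$ by Lemma 4.1, so Theorem 5.1 applies. Sharpness is Proposition 3.1. □

For an individual Hessian, the loss is governed by the one-sided ratios $\kappa_-=t_1/t_2$ and $\kappa_+=t_4/t_3$.

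**Corollary 6.2.** Let $\chi_F$ be the infimum of $\Lambda/\theta$ over the enclosures $\pm[\theta,\Lambda]$ for which Theorem 5.1(b) holds. Then

$$\max\{\kappa,\ \kappa_-\kappa_+/4\}\le\chi_F\le\max\{\kappa,\ \kappa_-\kappa_+\}.$$

Moreover, every enclosure $\pm[\theta,\Lambda]$ with $\Lambda/\theta\ge\kappa_-\kappa_+$ satisfies (4).

**Proof.** In the variable $s=\log|t|$, the density on either component of $J$ is proportional to

$$w(s)=[(1-a^2)(1-b^2)]^{-1/2},\qquad a=\theta e^{-s},\quad b=e^s/\Lambda.$$

Condition (4) says that the integrals of $w$ over two windows, of lengths $\log\kappa_-$ and $\log\kappa_+$, add up to at most its integral over $[\log\theta,\log\Lambda]$.

The function $w$ is convex and symmetric about the midpoint. The integral over a window is therefore largest when the window lies at either end. Placed at opposite ends, the two windows do not overlap if $\kappa_-\kappa_+\le\Lambda/\theta$. This proves the last claim and the upper bound.

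For the lower bound, note that $ab=\theta/\Lambda$ and

$$1\le(1-ab)\,w\le(1-a^2)^{-1/2}+(1-b^2)^{-1/2}-1.$$

With $a=\sin x$ and $b=\sin y$, the second inequality reduces to $(1-\cos x)(1-\cos y)\le\sin x\sin y$, which holds on $[0,\pi/2]^2$. Since $\int_0^\infty[(1-e^{-2s})^{-1/2}-1]\,ds=\log2$, condition (4) implies

$$\log(\kappa_-\kappa_+)\le\log(\Lambda/\theta)+2\log2.$$

Finally, every enclosure has $\Lambda/\theta\ge\kappa$. □

In particular, $\chi_F=\kappa$ when $F$ has only one negative eigenvalue. The squaring requires widely spread eigenvalues of both signs.

## 7. Planar Algorithms with Bounded Updates

We return to Algorithm 1.1. The condition $1\in J$ below only fixes the scale of $F$ relative to $H_0=I$.

**Theorem 7.1.** Let $J$ be an enclosure with $1\in J$, and put $\theta=\min\{-u_2,u_3\}$.

(a) Suppose that $\mu_J(E)\le1/2$ and $0\le\epsilon<\theta/L$. For every $x_0$, the parameters $\varphi$ can be chosen so that Algorithm 1.1 is well defined, stops at $x^*$ with $k\le n$, and keeps the spectrum of every $H_k^{-1}$ in $J$.

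(b) Suppose that $\mu_J(E)>1/2$ and $\epsilon=0$. For a nonempty open set of starting points, the algorithm generates $H_2$, and $H_2^{-1}$ has an eigenvalue outside $J$ for every choice of the parameters $\varphi$.

**Proof.** (a) If the spectrum of $H_k^{-1}$ lies in $J$, then $\epsilon\|FH_k\|\le\epsilon L/\theta<1$, and also $\epsilon<1$. Proposition 2.1 therefore applies to the next iteration. Theorem 5.1 provides a suitable secant matrix for $K_l$, and hence a suitable $\varphi$.

(b) Take $g_0$ in the open set of Proposition 4.1. Exclude the proper algebraic subset on which $F$ is degenerate on $K_1$ or $K_2$. The first two iterations are then ordinary, and Proposition 2.1 gives the conclusion. □

**Corollary 7.1.** Suppose that $\delta\le1\le L$, $\kappa>1$, and $0\le\epsilon<\kappa^{-3/2}$. In every dimension and from every starting point, the parameters $\varphi$ can be chosen so that $\operatorname{cond}H_k\le\chi(\kappa)$ for all $k$. This bound cannot be lowered by any choice of $\varphi$ or $\epsilon$.

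**Proof.** The enclosure in Corollary 6.1 contains $1$ and has $\theta/L=(\kappa\chi)^{-1/2}\ge\kappa^{-3/2}$. Apply Theorem 7.1(a) and Proposition 3.1. □

The scaling $\delta\le1\le L$ is obtained by dividing $f$ by $\|Fp\|/\|p\|$ for any $p\ne0$.

Once $J$ is given, only two values of $\varphi$ need to be tested. Let $g_k\ne0$. In the Lanczos basis of $K_{k+1}$, the secant matrices are tridiagonal, with diagonal $d_1,\ldots,d_k,a$ and nonzero off-diagonal entries $e_1,\ldots,e_k$. The secant data determine every entry except $a$. As in Golub's construction of Gauss–Radau rules (Ref. 15), define

$$a_0(t)=t,\qquad a_j(t)=t+e_j^2/[d_j-a_{j-1}(t)],$$

allowing the value $\infty$. Then $t$ is an eigenvalue exactly when $a=a_k(t)$.

**Proposition 7.1.** Under the assumptions of Theorem 7.1(a), at each reached index $k\ge1$ with $g_k\ne0$, one of the two values $a=a_k(u_1)$ and $a=a_k(u_3)$ gives a secant matrix with spectrum in $J$. The corresponding parameter is

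$$\varphi=\|g_k\|^{-2}\{[a-a_k(0)]^{-1}-1\}.$$

**Proof.** By Theorem 5.1, the values of $a$ that give a spectrum in $J$ form a nonempty compact set. The eigenvalues increase continuously with $a$. At the least such value, one of them must therefore equal $u_1$ or $u_3$. The last Lanczos vector is $\pm g_k/\|g_k\|$, and the last diagonal entry of $B^{-1}$ is $1/[a-a_k(0)]$. The formula now follows from (8). □

## 8. Conclusions

On quadratics, the free parameter of the planar family can keep $H_k$ and $H_k^{-1}$ bounded independently of the dimension and of the starting point. With that choice, the standing assumption on $\epsilon\|FH_k\|$ in Ref. 1 follows from bounds on the spectrum of $F$ alone. The attainable two-interval enclosures are given exactly by (4).

In the worst case, the matrices still have condition number about $\kappa^2/4$. This loss is not peculiar to the rank-three formula. By Proposition 3.1, it is shared by every symmetric, orthogonally invariant update that satisfies the secant equations on the first two directions.

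We have not treated rounding errors or nonquadratic objectives. Nor have we treated the members of Oren's family that give up the secant equations, to which the lower bounds need not apply. It also remains to find the counterpart of (4) for enclosures with three or more intervals, which arise for Hessians of Lagrangians.
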